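\documentclass{article}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage{algorithm,algpseudocode}
\usepackage[square,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Safe Re-measurement Rules for Exact Training\\ of Support Vector Machines under Feature Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Robust Support Vector Machine (R-SVM) assumes that each training sample lies in a known ball, and safe screening discards the balls that clear the margin. Suppose that any sample can be measured again to reveal its true position. We ask how many measurements are needed to compute exactly the SVM of the true data. Our benchmark is the number $k$ of balls that ideal screening would keep if this SVM were known. We prove that the worst-case deterministic cost is exactly $k(k+1)/2$ in every dimension $d\ge 2k$. In general it is $\Theta(k\min\{k,d\})$, with or without randomization. The overhead disappears when the benchmark has a little slack. Repeatedly measuring one sample, drawn in proportion to its R-SVM dual variable times its radius, recovers the true SVM after at most $k_\lambda+2k/\lambda$ measurements in expectation, for all $\lambda>0$ at once. Here $k_\lambda$ is the benchmark for radii enlarged by the factor $1+\lambda$. This bound has no further dependence on the dimension, the sample size, the margin or the regularization, and the order $1/\lambda$ is optimal.
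\end{abstract}

\section{Introduction}

A Support Vector Machine (SVM) \citep{cortes} is unaffected by training samples that lie strictly beyond its margin. Safe sample screening certifies some of these samples before the solution is available and removes them \citep{ogawa,shibagaki}, often by means of a region built from the duality gap \citep{ndiaye}.

When the features are noisy, each sample may be known only up to a ball. The Robust SVM (R-SVM) charges every sample the largest hinge loss in its ball; see \citet{xu}. Recently, \citet{nguyen} derived the dual of this model and screening rules for it. Their ideal rule discards a sample when its whole ball lies beyond the margin of the optimal classifier.

That test suggests a different use. Noise can often be removed from an individual sample at a price, for instance by repeating an assay or fetching the full-precision copy of a quantized vector. A ball that clears the margin of the \emph{true} SVM never needs this treatment. However, the true SVM depends on positions that have not been observed. Can it be computed by measuring not many more samples than the ideal test would keep?

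One line of related work concerns data cleaning. \citet{zhen} define the minimal repair of an SVM training set with missing values: a smallest set of samples whose repair determines the model, whatever values are found. They show that computing it is NP-hard. Such a static set can contain all samples when a single adaptive measurement suffices (Remark~\ref{rem:static}). ActiveClean \citep{krishnan} selects records by importance sampling, and \citet{miroszewski} allocates noisy kernel evaluations adaptively. Both aim at an approximate model.

Another line is computation under explorable uncertainty \citep{kahan}, whose query model we use. For the convex hull of imprecise points in the plane, \citet{bruce} gave a $3$-competitive strategy, and \citet{deberg} obtained a constant ratio with polylogarithmic time per query. These methods repeatedly query a \emph{witness set} of constant size. For SVMs, our lower bounds show that no strategy has a constant ratio in all dimensions. We are not aware of earlier competitive guarantees for recovering an SVM exactly. Table~\ref{tab:position} places our results among these approaches.

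\begin{table}[H]
\centering\small
\caption{Closely related approaches to uncertain samples}\label{tab:position}
\begin{tabular}{llll}
\toprule
\textbf{Reference} & \textbf{Target} & \textbf{Selection} & \textbf{Measurements}\\
\midrule
\citet{nguyen} & R-SVM & --- & ---\\
\citet{zhen} & True SVM & Static & Can be $n$ when $k=1$\\
\citet{bruce} & Planar hull & Adaptive & At most $3\times$ optimum\\
\textbf{This paper} & True SVM & Adaptive & $\Theta(k\min\{k,d\})$ in the worst case\\
\textbf{This paper} & True SVM & Dual sampling & At most $k_\lambda+2k/\lambda$ in expectation\\
\bottomrule
\end{tabular}
\end{table}

We make three contributions. First, we give a deterministic rule that uses at most $\sum_{r=1}^k\min\{r,d\}$ measurements. Second, we prove an inequality linking the R-SVM dual solution to the SVM of every possible true data set. It yields a sampling rule with the dimension-free guarantee in the table. Finally, we prove lower bounds. The first rule is exactly optimal for $d\ge2k$ and optimal up to a constant in all dimensions, and the second has the best possible order in $\lambda$.

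Section~\ref{sec:model} defines the problem, and Section~\ref{sec:dual} proves the dual inequality. The rules are presented in Section~\ref{sec:rules} and the lower bounds in Section~\ref{sec:lower}.

\section{SVM with Measurable Uncertainty Sets}\label{sec:model}

An \emph{instance} consists of a parameter $C>0$ and $n$ samples with labels $y_i\in\{-1,+1\}$, nominal features $\tilde x_i\in\R^d$ and radii $\rho_i\ge0$. The true features $x_i$ satisfy $\|x_i-\tilde x_i\|\le\rho_i$ in the Euclidean norm. We absorb the labels by setting $c_i=y_i\tilde x_i$ and $a_i=y_ix_i$. Thus $a_i$ lies in the closed ball $\cB_i$ with center $c_i$ and radius $\rho_i$. Sample $i$ is \emph{noisy} if $\rho_i>0$ and \emph{exact} otherwise.

A \emph{realization} is any $a\in\prod_i\cB_i$. Its SVM $w(a)$ is the unique minimizer of
\[
\cP_a(w)\triangleq\tfrac12\|w\|^2+C\sum_i[1-\ip{w}{a_i}]_+ .
\]
As in \citet{nguyen}, there is no separate bias. By the Karush--Kuhn--Tucker (KKT) conditions, $w=w(a)$ if and only if some $\alpha\in[0,C]^n$ satisfies
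\begin{equation}\label{eq:kkt}
w=\sum_i\alpha_ia_i,\qquad \alpha_i=0\ \text{ if }\ip{w}{a_i}>1,\qquad \alpha_i=C\ \text{ if }\ip{w}{a_i}<1 .
\end{equation}
The worst-case margin of sample $i$ is
\[
\psi_i(w)\triangleq\min_{p\in\cB_i}\ip{w}{p}=\ip{w}{c_i}-\rho_i\|w\| .
\]
The ideal test discards sample $i$ when $\psi_i>1$ at the solution. We apply it at the true SVM, and we allow the radii to be enlarged. For $\lambda\ge0$, define the \emph{active set}
\[
\cA_\lambda(a)\triangleq\bigl\{i:\rho_i>0,\ \psi_i(w(a))\le1+\lambda\rho_i\|w(a)\|\bigr\},\qquad k_\lambda\triangleq|\cA_\lambda(a)| .
\]
The number called $k$ in the abstract is $k_0$.

A \emph{measurement} of a noisy sample $i$ reveals $a_i$. We then replace $(c_i,\rho_i)$ by $(a_i,0)$. This leaves $w(a)$ unchanged, and its only effect on the active sets of $a$ is to delete $i$. A deterministic procedure sees the instance, chooses measurements adaptively and outputs a vector. It is \emph{safe} if the output is $w(a)$ for every realization $a$. A safe randomized procedure is a random choice among safe deterministic ones. Only measurements are counted, and arithmetic is exact.

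The next two lemmas explain the benchmark.

\begin{lemma}[Sufficiency]\label{lem:suff}
If a realization $a'$ agrees with $a$ on $\cA_0(a)$, then $w(a')=w(a)$.
\end{lemma}
\begin{proof}
If $a_i'\ne a_i$, then $\psi_i(w(a))>1$, so the $i$-th losses of both realizations vanish near $w(a)$. Hence $w(a)$ is a local minimizer of the convex function $\cP_{a'}$.
\end{proof}

\begin{lemma}[Necessity]\label{lem:nec}
Let $w=w(a)$, and suppose that the vectors $a_j$ with $\ip{w}{a_j}=1$ do not span $\R^d$. On the realization $a$, every safe procedure measures every noisy sample $i$ with $\psi_i(w)<1$.
\end{lemma}
\begin{proof}
Let $z\ne0$ be orthogonal to those vectors. The set $O=\{p\in\operatorname{int}\cB_i:\ip{w}{p}<1\}$ is open and nonempty. If $w$ remains optimal when $a_i$ is replaced by $p\in O$, then \eqref{eq:kkt} gives
\[
\ip{z}{w}=C\ip{z}{p}+C\sum_{j\ne i:\ \ip{w}{a_j}<1}\ip{z}{a_j}.
\]
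This fails for some $p\in O$. A procedure that does not measure $i$ gives the same output before and after that replacement, so it is not safe.
\end{proof}

In particular, when $d>n$ and no ball is tangent to the margin hyperplane, $k_0$ is exactly the number of measurements needed to certify the solution. Outside the hypothesis of Lemma~\ref{lem:nec} smaller certificates can exist, and our guarantees still refer to the ideal test.

\begin{remark}\label{rem:static}
Let $d=1$, $C=1$, $\cB_1=[1,5]$ and $\cB_i=[2,4]$ for $i\ge2$, so that $w(a)=1/\min_ia_i$. If $a_1=1$, then $k_0=1$ and one measurement suffices. Yet any sample can be the unique smallest one, so a safe set chosen in advance must contain all $n$ samples. The R-SVM solution is $w=1$, and its ideal rule discards every $i\ge2$. Screening for the R-SVM is therefore not safe for the true SVM.
\end{remark}

Let $Q^{\rm det}_\lambda(k,d)$ be the best worst-case number of measurements of a safe deterministic procedure, over all $d$-dimensional instances and realizations with $k_\lambda\le k$. Define $Q^{\rm rand}_\lambda(k,d)$ likewise for the expected number used by a safe randomized procedure. The sample size $n$ is unrestricted.

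\section{The R-SVM Dual and the True Solution}\label{sec:dual}

\subsection{Dual Problem}

The R-SVM objective and its Lagrangian are
\[
\cP(w)\triangleq\tfrac12\|w\|^2+C\sum_i[1-\psi_i(w)]_+,\qquad
\cL(w,\alpha)\triangleq\tfrac12\|w\|^2+\sum_i\alpha_i\bigl(1-\psi_i(w)\bigr).
\]
Put $s\triangleq\sum_i\alpha_i\rho_i$. We use the dual function and the strong duality established by \citet[Section~3]{nguyen}:
\begin{equation}\label{eq:dual}
\cD(\alpha)\triangleq\min_w\cL(w,\alpha)=\sum_i\alpha_i-\frac12\Bigl[\Bigl\|\sum_i\alpha_ic_i\Bigr\|-s\Bigr]_+^2,
\qquad \max_{\alpha\in[0,C]^n}\cD(\alpha)=\min_w\cP(w).
\end{equation}

\subsection{A Balance Inequality}

Fix a realization $a$. For a noisy sample $i\notin\cA_0(a)$, define its \emph{clearance}
\[
\lambda_i\triangleq\frac{\psi_i(w(a))-1}{\rho_i\|w(a)\|}>0 .
\]
This is the distance from $\cB_i$ to the true margin hyperplane, in units of $\rho_i$. The denominator is nonzero because $\psi_i(0)=0$. Such a sample lies outside $\cA_\lambda(a)$ exactly when $\lambda_i>\lambda$.

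The robust solution may be far from $w(a)$. Nevertheless, its dual weights cannot concentrate on samples of large clearance.

\begin{lemma}[Balance inequality]\label{lem:balance}
Let $\alpha$ be a dual optimal solution of the R-SVM, and let $a$ be any realization. If $s=0$, then $w(a)=\sum_i\alpha_ic_i$. If $s>0$, the probability distribution $\nu_i\triangleq\alpha_i\rho_i/s$ on the noisy samples satisfies
\begin{equation}\label{eq:balance}
\sum_{i\text{ noisy},\ i\notin\cA_0(a)}\nu_i\lambda_i\le2\,\nu(\cA_0(a)).
\end{equation}
\end{lemma}
\begin{proof}
Write $w=w(a)$. Since $\alpha_i\le C$ and $\cP_a\le\cP$ everywhere, \eqref{eq:dual} gives
\begin{equation}\label{eq:chain}
\tfrac12\|w\|^2+\sum_i\alpha_i[1-\ip{w}{a_i}]_+\ \le\ \min\cP_a\ \le\ \min\cP\ =\ \cD(\alpha)\ \le\ \cL(w,\alpha).
\end{equation}
Subtracting the first expression from the last, we obtain
\begin{equation}\label{eq:phi}
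\sum_i\alpha_i\phi_i\ge0,\qquad \phi_i\triangleq1-\psi_i(w)-[1-\ip{w}{a_i}]_+ .
\end{equation}
For every $i$ we have $\phi_i\le\ip{w}{a_i}-\psi_i(w)\le2\rho_i\|w\|$. In particular, $\phi_i\le0$ for exact samples.

If $s=0$, it follows that $\sum_i\alpha_i\phi_i=0$, so equality holds throughout \eqref{eq:chain}. Then $w$ minimizes $\cL(\cdot,\alpha)$, which is a quadratic with minimizer $\sum_i\alpha_ic_i$.

Now let $s>0$. If $w=0$, the sum in \eqref{eq:balance} is empty. Otherwise, a noisy sample $i\notin\cA_0(a)$ has zero hinge loss, so $\phi_i=-\lambda_i\rho_i\|w\|$. Use this identity for these samples and the upper bound on $\phi_i$ for all others, and divide \eqref{eq:phi} by $s\|w\|$.
\end{proof}

\section{Safe Re-measurement Rules}\label{sec:rules}

We begin with an ideal rule, which disregards computational cost. We then give a practical rule, which only requires solving R-SVMs. Neither rule is told $k_0$ or $\lambda$.

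\subsection{Ideal Rule}

Call an instance \emph{determined} if all its realizations have the same SVM. A \emph{transversal} is a set of noisy samples that meets $\cA_0(a)$ for every realization $a$. Transversals play the role of the witness sets of \citet{bruce}. Part (i) below adapts the classical observation that certificates for different answers intersect \citep{blum}.

\begin{lemma}[Small transversals]\label{lem:trans}
In an instance that is not determined, (i) every set $\cA_0(a)$ is a transversal, and (ii) some transversal has at most $d$ elements.
\end{lemma}
\begin{proof}
(i) Suppose that $\cA_0(a)\cap\cA_0(a')=\emptyset$. Some realization agrees with $a$ on the first set and with $a'$ on the second, so $w(a)=w(a')$ by Lemma~\ref{lem:suff}. The two sets are then equal, hence empty. By Lemma~\ref{lem:suff} again, the instance is determined.

(ii) Let $g(w)=\frac12\|w\|^2+C\sum_{i\text{ exact}}[1-\ip{w}{c_i}]_+$. The map $a\mapsto w(a)$ is continuous, since $w(a)$ is the unique minimizer of a jointly continuous function on the compact set $\|w\|^2\le2Cn$. We may therefore choose a realization $\bar a$ that maximizes $g(w(a))$. Put $\bar w=w(\bar a)$, and let $\bar\alpha$ be multipliers from \eqref{eq:kkt}. Then $v=\sum_{i\text{ noisy}}\bar\alpha_i\bar a_i$ is a subgradient of $g$ at $\bar w$.

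By Carath\'eodory's theorem for cones, $v=\sum_{i\in B}\beta_i\bar a_i$ with $\beta_i>0$ and $|B|\le d$, where every $i\in B$ is noisy and has $\ip{\bar w}{\bar a_i}\le1$. Let $w=w(a)$ for any realization $a$. Since $g$ is $1$-strongly convex and $g(w)\le g(\bar w)$,
\[
-\tfrac12\|w-\bar w\|^2\ \ge\ \ip{v}{w-\bar w}\ \ge\ \sum_{i\in B}\beta_i\bigl(\psi_i(w)-1\bigr).
\]
If $B$ were empty, the instance would be determined. Hence $\psi_i(w)\le1$ for some $i\in B$, and $B$ is a transversal.
\end{proof}

\begin{theorem}[Ideal rule]\label{thm:ideal}
Repeatedly measuring all samples of a smallest transversal, until the instance is determined, yields $w(a)$ after at most $\tau(k_0,d)$ measurements, where
\[
\tau(k,d)\triangleq\sum_{r=1}^k\min\{r,d\}\le\min\Bigl\{\frac{k(k+1)}2,\ kd\Bigr\}.
\]
\end{theorem}
\begin{proof}
Let $r$ be the size of $\cA_0(a)$ in the current instance at the start of a round. By Lemma~\ref{lem:trans}, the round costs at most $\min\{r,d\}$ measurements. It lowers $r$ by at least one.
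\end{proof}

\begin{remark}
We do not know how to find a smallest transversal efficiently, but one of size at most $d+2$ can be read from the dual. By \eqref{eq:phi}, $\sum_{i\text{ noisy}}\alpha_i(1-\psi_i(w(a)))\ge0$ for every $a$. This sum depends on $\alpha$ only through $\sum_{i\text{ noisy}}\alpha_i(1,c_i,\rho_i)\in\R^{d+2}$. When $s>0$, Carath\'eodory's reduction leaves between $1$ and $d+2$ positive weights, and their support is a transversal. This gives at most $(d+2)k_0$ measurements with at most $k_0+1$ R-SVM solves.
\end{remark}

\subsection{Practical Rule}

Algorithm~\ref{alg:main} replaces the transversal by a single draw from $\nu$.

\begin{algorithm}[H]
\caption{Safe re-measurement by dual sampling}\label{alg:main}
\begin{algorithmic}[1]
\Require Centers $c_i$, radii $\rho_i$, parameter $C$
\Loop
\State Compute a dual optimal solution $\alpha$ of the current R-SVM, and set $s\gets\sum_i\alpha_i\rho_i$
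\State \textbf{if} $s=0$ \textbf{then return} $\sum_i\alpha_ic_i$
\State Draw one index $i$ with probability $\nu_i=\alpha_i\rho_i/s$
\State Measure $a_i$, and set $(c_i,\rho_i)\gets(a_i,0)$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Dual sampling]\label{thm:sampling}
Algorithm~\ref{alg:main} is safe. For every realization $a$, the set $\cM$ of measured samples satisfies
\[
\mathbb E\sum_{i\in\cM\setminus\cA_0(a)}\lambda_i\le2k_0,
\qquad\text{and hence}\qquad
\mathbb E|\cM|\le\inf_{\lambda>0}\Bigl(k_\lambda+\frac{2k_0}{\lambda}\Bigr).
\]
\end{theorem}
\begin{proof}
Each draw selects a noisy sample, so there are at most $n$ draws. The output is $w(a)$ by Lemma~\ref{lem:balance}.

If sample $i$ is drawn in round $t$, set $X_t=-2$ when $i\in\cA_0(a)$ and $X_t=\lambda_i$ otherwise. Set $X_t=0$ after termination. For an unmeasured sample, neither its clearance nor its membership in $\cA_0(a)$ is changed by earlier measurements. Thus \eqref{eq:balance}, applied to the current instance, says that the conditional expectation of $X_t$ given the past is nonpositive. Summing over $t\le n$ gives
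\[
\mathbb E\sum_{i\in\cM\setminus\cA_0(a)}\lambda_i\le2\,\mathbb E|\cM\cap\cA_0(a)|\le2k_0 .
\]
Every measured sample outside $\cA_\lambda(a)$ contributes more than $\lambda$ to this sum, and at most $k_\lambda$ measured samples lie inside $\cA_\lambda(a)$.
\end{proof}

For example, the expected cost is at most three times the number of balls that ideal screening keeps after all radii are doubled. The rule can be derandomized at a logarithmic cost, using the cup-game argument of \citet{dietz}.

\begin{theorem}[Deterministic variant]\label{thm:cups}
Give every sample an initial score of zero. In Algorithm~\ref{alg:main}, replace the draw by the following step: add $\nu_i$ to the score of each $i$, and select a currently noisy sample of largest score. This procedure is safe. For every $\lambda>0$, it makes $O(K\log(2+K))$ measurements, where $K=(1+2/\lambda)k_\lambda$.
\end{theorem}
\begin{proof}
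Safety follows as before. Let $M_t(j)$ be the mean of the $j$ largest scores of the samples still noisy after round $t$, padding with zeros. In one round, the sum of the $j+1$ largest scores rises by at most one, and then the largest is removed. Hence
\[
M_t(j)\le M_{t-1}(j+1)+\frac1{j+1}.
\]
Since $M_0=0$, we get $M_{t-1}(1)\le H_t-1$, where $H_t=\sum_{j\le t}1/j$. So no score exceeds $H_T$ in a run with $T\ge1$ measurements.

By \eqref{eq:balance}, every round has $\lambda(1-\nu(\cA_\lambda(a)))\le2\nu(\cA_\lambda(a))$, that is, $\nu(\cA_\lambda(a))\ge\lambda/(2+\lambda)$. Adding the final scores of the $k_\lambda$ samples in the initial active set gives $T\lambda/(2+\lambda)\le k_\lambda H_T$. Thus $T\le K(1+\ln T)$, which implies the claim.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Both constructions arrange the noisy samples in rows. One hidden \emph{key} sample, whose position depends on the support vectors of other rows, completes the KKT conditions. This idea is modeled on the pointer functions of \citet{goos} and \citet{ambainis}. The first construction also uses the triangular intersecting family known from quorum systems \citep{peleg}. The work here is to realize these patterns with an SVM and Euclidean balls.

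We take $C=2$. Multiplying all features and radii by $\sqrt{2/C}$ transfers the examples to any other $C$.

Let $e_1,\dots,e_m$ be orthonormal and put $e=\sum_ie_i$. For $r>0$, let $\cB(p,r)$ be the ball with center $p+re$ and radius $r\sqrt m$. Its \emph{base point} $p$ lies on its boundary. Expanding a square gives
\begin{equation}\label{eq:inside}
p+\Delta\in\operatorname{int}\cB(p,r)\iff\|\Delta\|^2<2r\ip{e}{\Delta}.
\end{equation}
Since $\|e\|\|w\|\le\frac12(\|e\|^2+\|w\|^2)$, the worst-case margin of this ball satisfies
\begin{equation}\label{eq:psi}
\psi(w)\ge\ip{w}{p}-\frac r2\|w-e\|^2 .
\end{equation}
Given vectors $u_{il}$ orthogonal to $e_1,\dots,e_m$, we write
\begin{equation}\label{eq:pq}
p_{il}=\sqrt{1+\|u_{il}\|^2}\,e_i-u_{il},\qquad q_{il}=\sqrt{1+\|u_{il}\|^2}\,e_i+u_{il}.
\end{equation}
Then $\ip{p_{il}}{q_{il}}=1$ and $q_{il}-p_{il}=2u_{il}$.

\subsection{Deterministic Procedures}

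\begin{theorem}[Deterministic complexity]\label{thm:det}
For all $k,d\ge1$,
\[
\tau(k,\lfloor d/2\rfloor)\le Q_0^{\rm det}(k,d)\le\tau(k,d).
\]
In particular, $Q_0^{\rm det}(k,d)=k(k+1)/2$ whenever $d\ge2k$.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:ideal}. For the lower bound, assume $d\ge2$ and let $m=\min\{k,\lfloor d/2\rfloor\}$.

\emph{The instance.} Take orthonormal vectors $e_1,\dots,e_m,f_1,\dots,f_m$, and set
\[
\Lambda=mk^2,\qquad r=\frac1{2\Lambda},\qquad\sigma=\frac1{2m},\qquad\mu_j=23\Lambda^2\sigma^{j-m}\quad(1\le j\le m).
\]
Let $\varepsilon>0$ be sufficiently small in terms of $k$ and $m$; the constants in $O(\cdot)$ below depend only on these two numbers. Put $u_{il}=\varepsilon lf_i$ in \eqref{eq:pq}. Row $i$ consists of the samples $(i,l)$ with $1\le l\le k-i+1$, whose balls are $\cB(p_{il},r)$. There are $N=\sum_{i=1}^m(k-i+1)=\tau(k,\lfloor d/2\rfloor)$ noisy samples. We also include the exact samples
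\[
b_{ih}=\frac{e_i+\sigma e_h}{1+\sigma-\sigma\mu_h\varepsilon^2},\qquad1\le h<i\le m .
\]

\emph{The realizations.} Choose a key $(j,l^*)$ and one sample $(i,\pi_i)$ in each row $i<j$. Put $\gamma=1-(m-j)\sigma\in(\frac12,1]$ and $S=\sum_{i<j}\pi_i^2\le\Lambda$. Define
\begin{align*}
w&=\sum_{i<j}q_{i\pi_i}+(1-\mu_j\varepsilon^2)e_j+\sum_{i>j}e_i,\\
v&=w-\sum_{i<j}p_{i\pi_i}-\sum_{i>j}(e_i+\sigma e_j)=(\gamma-\mu_j\varepsilon^2)e_j+2\varepsilon\sum_{i<j}\pi_if_i,\\
\beta&=\ip{v}{w}=(\gamma-\mu_j\varepsilon^2)(1-\mu_j\varepsilon^2)+2S\varepsilon^2,\\
p^*&=\frac v\beta=\Bigl(1+\Bigl(\mu_j-\frac{2S}\gamma\Bigr)\varepsilon^2\Bigr)e_j+\frac{2\varepsilon}\gamma\sum_{i<j}\pi_if_i+O(\varepsilon^3).
\end{align*}
Place the key at $p^*$, each $(i,\pi_i)$ at its base point, and all other samples of rows $1,\dots,j$ at their centers. The samples of later rows may lie anywhere in their balls.

For $\Delta=p^*-p_{jl^*}$ we have
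\begin{align*}
\|\Delta\|^2&=\bigl(4S/\gamma^2+(l^*)^2\bigr)\varepsilon^2+O(\varepsilon^3)\le17\Lambda\varepsilon^2+O(\varepsilon^3),\\
2r\ip{e}{\Delta}&=\Lambda^{-1}\bigl(\mu_j-2S/\gamma-(l^*)^2/2\bigr)\varepsilon^2+O(\varepsilon^3)\ge18\Lambda\varepsilon^2+O(\varepsilon^3).
\end{align*}
By \eqref{eq:inside}, $p^*$ is interior to its ball, so we have defined a realization $a$.

\emph{The solution.} We check the margins at $w$.
\begin{itemize}
\item The points $p^*$ and $p_{i\pi_i}$, $i<j$, have margin exactly $1$.
\item The centers in row $j$ have margin $1+rm+O(\varepsilon)>1$.
\item If $i<j$ and $l\ne\pi_i$, then $\ip{w}{p_{il}}=1+\frac12(l-\pi_i)^2\varepsilon^2+O(\varepsilon^4)$. If $i>j$, then $\ip{w}{p_{il}}=1+\frac12l^2\varepsilon^2+O(\varepsilon^4)$. Moreover, $\frac r2\|w-e\|^2\le\frac14\varepsilon^2+O(\varepsilon^4)$. By \eqref{eq:psi}, all these samples have $\psi(w)>1$.
\item The sample $b_{ih}$ has margin $1$ if $h=j$. It has margin at least $1$ if $i=j$, because $\ip{w}{e_h}\ge1$ and $\mu_j\le\sigma\mu_h$. In the remaining cases both relevant coordinates of $w$ are at least $1$, so the margin exceeds $1$.
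\end{itemize}
All margins are therefore at least $1$. The identity
\[
w=\sum_{i<j}p_{i\pi_i}+\beta p^*+(1+\sigma-\sigma\mu_j\varepsilon^2)\sum_{i>j}b_{ij}
\]
has coefficients in $[0,2]$, so $w=w(a)$ by \eqref{eq:kkt}. Only row $j$ and the samples $(i,\pi_i)$ can be active, so $k_0\le(k-j+1)+(j-1)=k$. All samples of margin $1$ are orthogonal to $f_j$. The key has $\psi(w)<1$, since an interior point of its ball has margin $1$. By Lemma~\ref{lem:nec}, the key must be measured.

\emph{The adversary.} Answer each measurement with the center of the ball, except that the last unmeasured sample of a row receives its base point. Run a safe procedure until it stops or has made $N-1$ measurements, and let $(j,l^*)$ be unmeasured. Row $j$ has received only centers. Each row $i<j$ has either received exactly one base point or still contains an unmeasured sample, and in both cases this supplies an index $\pi_i$. The answers thus agree with a realization as above whose key is $(j,l^*)$. The procedure cannot have stopped, and on this realization it makes all $N$ measurements.
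\end{proof}

\subsection{Randomized Procedures}

The preceding example has very small clearances. To keep them of order $1/m$, we hide the key among a separate group of larger balls.

\begin{lemma}\label{lem:rand}
Let $m\ge2$ and $0<\delta\le1$. Suppose that unit vectors $z_1,\dots,z_m\in\R^\kappa$ have pairwise inner products at most $1-\delta$. If
\[
k\ge3m,\qquad d\ge m(\kappa+1),\qquad 0\le\lambda\le\frac{\delta^2}{40m},
\]
then $Q_\lambda^{\rm rand}(k,d)\ge mk/240$.
\end{lemma}
\begin{proof}
\emph{The instance.} Set
\[
\eta=\frac\delta{30},\qquad t=\frac{\eta}{\sqrt{m-1}},\qquad K=\Bigl\lfloor\frac k{3m}\Bigr\rfloor,\qquad N=Km\ge\frac k6 .
\]
Take mutually orthogonal $\kappa$-dimensional subspaces $F_1,\dots,F_m$, all orthogonal to $e_1,\dots,e_m$. In \eqref{eq:pq}, let $u_{il}$ be the copy of $tz_l$ in $F_i$. Row $i$ contains $N$ \emph{ordinary} samples, namely $K$ samples with ball $\cB(p_{il},\eta/(m-1))$ for each $l\le m$. It also contains $N$ \emph{special} samples with ball $\cB((1+\eta/2)e_i,8\eta)$.

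\emph{The realizations.} Mark one ordinary sample in each row $i$, and let $p_{i\pi_i}$ be its base point. Choose one special sample as the key, and let $j$ be its row. Define
\[
w=\sum_{i\ne j}q_{i\pi_i}+(1-\eta)e_j,\qquad
v=w-\sum_{i\ne j}p_{i\pi_i}=(1-\eta)e_j+2\sum_{i\ne j}u_{i\pi_i},
\]
and put $\beta=\ip{v}{w}=1-2\eta+3\eta^2\in[\frac{14}{15},1]$ and $p^*=v/\beta$. The realization $a$ places the key at $p^*$, the marked samples of rows $i\ne j$ at their base points, and every other sample at its center.

To check that this is allowed, let $\Delta=p^*-(1+\eta/2)e_j$. Its $e_j$-coordinate is
\[
\ip{e}{\Delta}=\frac{\eta(1-3\eta)}\beta-\frac\eta2\in[0.4\eta,\,0.5\eta],
\]
and its remaining part has norm $2\eta/\beta\le15\eta/7$. Hence $\|\Delta\|^2<5\eta^2<16\eta\ip{e}{\Delta}$, and $p^*$ is interior to its ball by \eqref{eq:inside}.

\emph{The solution.} Every ball $\cB(p,r)$ of the instance has $\ip{w}{p}\ge1-\eta$ and $r\ge\eta/(m-1)$. Since $\ip{w}{e}>m-1$, every center has margin greater than $1$. The other points of $a$ have margin $1$, and $w=\sum_{i\ne j}p_{i\pi_i}+\beta p^*$. Thus $w=w(a)$ by \eqref{eq:kkt}. The points of margin $1$ are orthogonal to $F_j$, so the key must be measured by Lemma~\ref{lem:nec}.

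\emph{The active set.} We have $\|w\|^2=m-1+\beta\le m$ and $\|w-e\|^2\le3\eta^2$. Also,
\[
\tfrac32\eta^2+\lambda m\le\delta^2\bigl(\tfrac1{600}+\tfrac1{40}\bigr)<\eta\delta .
\]
By \eqref{eq:psi}, a ball $\cB(p,r)$, whose radius is $\rho=r\sqrt m$, therefore satisfies
\[
\psi(w)-\lambda\rho\|w\|>\ip{w}{p}-r\eta\delta .
\]
Consider a row $i\ne j$. For an ordinary sample with $l\ne\pi_i$, we have $\ip{w}{p}\ge1+t^2\delta=1+r\eta\delta$. For a special sample, $\ip{w}{p}\ge1+\eta/2\ge1+r\eta\delta$. None of these samples is in $\cA_\lambda(a)$. Hence $k_\lambda\le2N+(m-1)K\le k$.

\emph{The cost.} Choose the $m$ marks and the key uniformly and independently. By averaging, it suffices to bound the expected cost of a fixed safe deterministic procedure. Let $a^0$ place all $m$ marked samples at their base points and all other samples at their centers. Then $a^0$ is independent of the key, and it differs from $a$ only at the key and at the mark of row $j$.

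Let $J$ consist of the first $\lfloor mN/20\rfloor$ samples measured on $a^0$, or of all measured samples if there are fewer. The key belongs to $J$ with probability at most $1/20$. At most $m/5$ rows contain more than $N/4$ elements of $J$, so row $j$ does so with probability at most $1/5$. For any fixed row, once the other marks are fixed, the procedure examines that row in a fixed order until it meets the mark. The mark is therefore among the first $\lfloor N/4\rfloor$ samples measured in its row with probability at most $1/4$. The same bound holds for the independently chosen row $j$.

Consequently, with probability at least $1/2$, the set $J$ contains neither the key nor the mark of row $j$. In this event the run on $a$ starts with the same measurements and answers. It must still measure the key, so neither run has stopped, and the run on $a$ makes more than $mN/20$ measurements. The expected cost is at least $mN/40\ge mk/240$.
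\end{proof}

\begin{theorem}[Randomized complexity]\label{thm:rand}
There is an absolute constant $c>0$ such that, for all $k,d\ge1$ and $\lambda>0$,
\begin{gather*}
c\,k\min\{k,d\}\le Q_0^{\rm rand}(k,d)\le Q_0^{\rm det}(k,d)\le k\min\{k,d\},\\
c\,k\min\Bigl\{k,\frac d{\ln(2d)},1+\frac2\lambda\Bigr\}\le Q_\lambda^{\rm rand}(k,d)\le k\min\Bigl\{k,d,1+\frac2\lambda\Bigr\}.
\end{gather*}
In particular, $\sup_dQ_\lambda^{\rm rand}(k,d)=\Theta(k\min\{k,1+1/\lambda\})$.
\end{theorem}
\begin{proof}
The upper bounds follow from Theorems~\ref{thm:ideal} and~\ref{thm:sampling}, since $k_0\le k_\lambda$.

We always have $Q_\lambda^{\rm rand}(k,d)\ge k$, including for $\lambda=0$. Indeed, take $k$ unit balls centered at the origin and $a=0$, and apply Lemma~\ref{lem:nec}. We may thus assume that the minimum in each lower bound exceeds a large absolute constant.

For the first line, apply Lemma~\ref{lem:rand} with $m=\lfloor\min\{k,d\}/3\rfloor$, $\kappa=2$, any $m$ distinct unit vectors, and a small enough $\delta>0$.

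For the second line, take $\delta=1/2$ and $\kappa=\lceil16\ln m\rceil$. By Hoeffding's inequality, two independent uniform vectors in $\{\pm\kappa^{-1/2}\}^\kappa$ have inner product above $1/2$ with probability at most $\exp(-\kappa/8)\le m^{-2}$. A union bound provides $z_1,\dots,z_m$. The hypotheses of Lemma~\ref{lem:rand} then hold when $m$ is the integer part of a small enough constant times $\min\{k,d/\ln(2d),1/\lambda\}$.
\end{proof}

\section{Conclusion}

We have used the ideal screening test as a benchmark for the cost of removing feature noise from an SVM. Against the test itself, the optimal worst-case overhead is of order $\min\{k,d\}$, and the deterministic cost is exactly $k(k+1)/2$ in high dimension. Against the test with radii enlarged by $1+\lambda$, sampling from the R-SVM dual has overhead at most $1+2/\lambda$, and no dimension-free rule improves this order for large $k$.

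Two gaps remain: a factor of two in the dimension in Theorem~\ref{thm:det}, and a logarithm in the second line of Theorem~\ref{thm:rand}. We report no experiments, and Algorithm~\ref{alg:main} solves one R-SVM per measurement. Natural next steps are to measure in batches and to decide whether the logarithm in Theorem~\ref{thm:cups} can be removed.

\begin{thebibliography}{99}\small
\bibitem[Ambainis et~al.(2017)]{ambainis} A.~Ambainis, K.~Balodis, A.~Belovs, T.~Lee, M.~Santha, and J.~Smotrovs. Separations in query complexity based on pointer functions. \emph{Journal of the ACM}, 64(5), 2017.
\bibitem[Blum and Impagliazzo(1987)]{blum} M.~Blum and R.~Impagliazzo. Generic oracles and oracle classes. In \emph{FOCS}, 1987.
\bibitem[Bruce et~al.(2005)]{bruce} R.~Bruce, M.~Hoffmann, D.~Krizanc, and R.~Raman. Efficient update strategies for geometric computing with uncertainty. \emph{Theory of Computing Systems}, 38(4), 2005.
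\bibitem[Cortes and Vapnik(1995)]{cortes} C.~Cortes and V.~Vapnik. Support-vector networks. \emph{Machine Learning}, 20(3), 1995.
\bibitem[de~Berg et~al.(2025)]{deberg} S.~de~Berg, I.~van~der~Hoog, E.~Rotenberg, D.~Rutschmann, and S.~Wong. Instance-optimal imprecise convex hull. arXiv:2504.02611, 2025.
\bibitem[Dietz and Sleator(1987)]{dietz} P.~Dietz and D.~Sleator. Two algorithms for maintaining order in a list. In \emph{STOC}, 1987.
\bibitem[G\"o\"os et~al.(2015)]{goos} M.~G\"o\"os, T.~Pitassi, and T.~Watson. Deterministic communication vs.\ partition number. In \emph{FOCS}, 2015.
\bibitem[Kahan(1991)]{kahan} S.~Kahan. A model for data in motion. In \emph{STOC}, 1991.
\bibitem[Krishnan et~al.(2016)]{krishnan} S.~Krishnan, J.~Wang, E.~Wu, M.~J. Franklin, and K.~Goldberg. ActiveClean: Interactive data cleaning for statistical modeling. \emph{PVLDB}, 9(12), 2016.
\bibitem[Miroszewski(2026)]{miroszewski} A.~Miroszewski. Adaptive measurement allocation for learning kernelized SVMs under noisy observations. arXiv:2605.22275, 2026.
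\bibitem[Ndiaye et~al.(2017)]{ndiaye} E.~Ndiaye, O.~Fercoq, A.~Gramfort, and J.~Salmon. Gap safe screening rules for sparsity enforcing penalties. \emph{JMLR}, 18, 2017.
\bibitem[Nguyen et~al.(2026)]{nguyen} T.-H. Nguyen, T.-L. Tran, and K.~T. Nguyen. Gap safe screening rules for fast training of robust support vector machines under feature noise. arXiv:2603.25221, 2026.
\bibitem[Ogawa et~al.(2013)]{ogawa} K.~Ogawa, Y.~Suzuki, and I.~Takeuchi. Safe screening of non-support vectors in pathwise SVM computation. In \emph{ICML}, 2013.
\bibitem[Peleg and Wool(1997)]{peleg} D.~Peleg and A.~Wool. Crumbling walls: A class of practical and efficient quorum systems. \emph{Distributed Computing}, 10(2), 1997.
\bibitem[Shibagaki et~al.(2016)]{shibagaki} A.~Shibagaki, M.~Karasuyama, K.~Hatano, and I.~Takeuchi. Simultaneous safe screening of features and samples in doubly sparse modeling. In \emph{ICML}, 2016.
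\bibitem[Xu et~al.(2009)]{xu} H.~Xu, C.~Caramanis, and S.~Mannor. Robustness and regularization of support vector machines. \emph{JMLR}, 10, 2009.
\bibitem[Zhen et~al.(2025)]{zhen} C.~Zhen, Prayoga, N.~Aryal, A.~Termehchy, G.~Biwer, and L.~Alzamil. Learning over dirty data with minimal repairs. arXiv:2503.13921, 2025.
\end{thebibliography}

\end{document}
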